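# Dictating SerialRank using Few Corrupted Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many corrupted comparisons the spectral algorithm SerialRank can tolerate. Starting from perfectly consistent comparisons between $n$ items, we show that $O(\log n)$ items can force *any prescribed order* on all the others, up to reversal, by falsifying only their own results. A coalition of $n^\epsilon$ items needs only $O(n/\epsilon)$ false results. For every coalition size, our construction matches a counting bound valid for all deterministic ranking rules. In contrast, $m\le n/8$ arbitrary errors cause only $O(m)$ inversions, and with the normalized Laplacian this holds for every $m$. We also show that the known $\sqrt n$ bound for exact recovery under random corruptions is tight, and that the threshold for randomly missing comparisons is $n^{2/3}$.

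## 1. Introduction

We consider $n$ totally ordered items, and ask how much of their ranking survives when a few pairwise comparisons are false. Our subject is SerialRank [Fogel et al., 2016]. This algorithm measures the similarity of two items by the number of opponents against which they have the same result. It then sorts the Fiedler vector of the similarity matrix, following the seriation method of Atkins et al. [1998]. Fogel et al. prove exact recovery under $o(\sqrt n)$ random corruptions, a regime in which counting wins already produces ties. Their perturbation bounds use the normalized Laplacian, but their algorithm uses the unnormalized one, which performed better in their experiments.

Later analyses have mostly concerned other spectral estimators, under random sampling [Chen et al., 2019, Zhong and Ling, 2023] or semi-random sampling [Lee et al., 2026]. For arbitrary errors, Coppersmith et al. [2010] show that counting wins produces at most five times the minimum number of upsets. Agarwal et al. [2020] study corrupted comparisons in the Bradley–Terry–Luce model, and Datar et al. [2022] show that a constant fraction of malicious voters defeats Rank Centrality. Closest to our question, Ma et al. [2022] steer HodgeRank and Rank Centrality to a chosen ranking using fixed point and inverse eigenvalue formulations. Their adversary may alter the data without limit, and they leave attacks with a limited budget open. Lin and Shirazi [2024] characterize the Fiedler vectors obtainable on a tree when all edge weights are free.

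Here, we find the optimal budget for SerialRank. For $K\log n\le k\le n/2$, the $k$ middle items can impose every order on the remaining items with
$$
\Theta\left(\frac{n\log n}{\log(k/\log n)}\right)
$$
false comparisons, while all comparisons among the remaining items stay correct. No deterministic rule can be dictated with a smaller order of items or of false comparisons. Up to constants, SerialRank is therefore as easy to dictate as a ranking rule can be. By comparison, dictating the win count takes $\Omega(n^2)$ false comparisons.

We complement this with guarantees below the linear scale, and prove that normalizing the Laplacian removes the phenomenon. As an algorithm for minimizing upsets, SerialRank has approximation ratio $\Theta(n)$, while its normalized version has ratio $O(1)$.

Section 2 contains definitions, the counting bound and a first example. Section 3 gives the recovery guarantees and the thresholds for random errors. Section 4 proves the main theorem. The Appendix computes the noiseless spectrum and states the standard tools we use.

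## 2. Comparisons, Similarities & Coalitions

Throughout, $n$ is large, and $c,K>0$ denote absolute constants that may change from line to line. Coordinate vectors are written $\mathbf e_i$.

### 2.1. The Algorithm

A *comparison matrix* satisfies $C_{ii}=1$ and $C_{ij}=-C_{ji}\in[-1,1]$ for $i\ne j$. The true matrix has $C^0_{ij}=1$ for $i\ge j$. A comparison is *corrupted* if its sign is reversed, and *missing* if it is set to zero. Let
$$
S=\tfrac12(n\mathbf 1\mathbf 1^T+CC^T),\qquad d=S\mathbf 1,\qquad L=\operatorname{diag}(d)-S,\qquad w=C^T\mathbf 1 .
$$
Then $0\le S_{ij}\le n$ and
$$
2d=n^2\mathbf 1+Cw. \tag{1}
$$
A *Fiedler vector* is an eigenvector for the smallest eigenvalue of $L$ on $\mathbf 1^\perp$. SerialRank sorts such a vector, in the direction that contradicts fewer comparisons (has fewer *upsets*). *Normalized SerialRank* uses instead the problem $Lf=\lambda\operatorname{diag}(d)f$ with $d^Tf=0$.

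If $Lf=\lambda f$ and $f\perp\mathbf 1$, then $2(d_i-\lambda)f_i=(CC^Tf)_i$. Subtracting consecutive equations and using (1) gives
$$
2(d_{i+1}-\lambda)(f_{i+1}-f_i)=\sum_j(C_{i+1,j}-C_{ij})\sum_l C_{lj}(f_l-f_i). \tag{2}
$$

### 2.2. The Noiseless Spectrum

A superscript $0$ marks quantities computed from $C^0$. With $t_i=(2i-n-1)/n$, we have
$$
S^0_{ij}=n-|i-j|,\qquad w^0_j=n-2j+2,\qquad d^0_i=\tfrac14(3-t_i^2)n^2+O(n).
$$
Let $A=1.19967\ldots$ solve $A\tanh A=1$, and set
$$
\lambda_*=\frac{3-A^2}{4}=0.39019\ldots,\qquad \varphi(t)=\int_0^t\frac{ds}{(A^2-s^2)^2}.
$$
The following lemma is proved in the Appendix.

**Lemma 2.1.** *The second eigenvalue of $L^0/n^2$ is $\lambda_*+O(1/n)$, and the third is at least $0.449$. The Fiedler vector can be scaled so that $f^0_i=\varphi(t_i)+O(1/n)$ and $f^0_{i+1}-f^0_i\ge c/n$. In the normalized problem, the second eigenvalue is $2/3$, with eigenvector $f^0_i=t_i$, and the third is at least $0.89$.*

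### 2.3. Coalitions

**Definition 2.2.** A set $U$ of items *dictates* a ranking rule *with budget $m$* if the following holds for every order $\pi$ of the other items. One can corrupt at most $m$ comparisons of $C^0$, each involving a member of $U$, so that the rule ranks the other items according to $\pi$ or its reverse.

**Proposition 2.3.** *If $k\le n/2$ items dictate a deterministic rule with budget $m$, then*
$$
k\ge c\log n\qquad\text{and}\qquad m\ge \frac{c\,n\log n}{\log(2+k/\log n)}.
$$

**Proof.** We may assume $m\le kn$. The number of available inputs is at most $\min\{2^{kn},(ekn/m)^m\}$. It must be at least $(n-k)!/2\ge n^{n/3}$, which gives the first bound. Writing $m=\mu n\log n$, we also get $\mu\log(k/\log n)+\mu\log(e/\mu)\ge1/3$. One of these two terms is at least $1/6$, and either case gives the second bound. ∎

Eigenvectors of an unnormalized Laplacian can concentrate on items of low degree [von Luxburg et al., 2008]. The next example shows that a single item can trigger this. It uses the even/odd decomposition of Guattery and Miller [1998].

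**Proposition 2.4.** *Let $n=2h+1$, and corrupt the comparisons between item $n$ and items $1,\dots,h$. Then every Fiedler vector satisfies $f_j=f_{n-j}$ for all $j<n$.*

**Proof.** For $i,j<n$, the entry $S_{ij}$ is $n-1-|i-j|$, plus one if $i$ and $j$ lie in the same half. Also $S_{nj}=h+1-\min(j,n-j)$. So $L$ commutes with the reflection $j\mapsto n-j$ that fixes $n$. Odd vectors vanish at $n$, and have Rayleigh quotient at least $0.39(n-1)^2$ by Lemma 2.1. The vector $\mathbf e_n-\mathbf 1/n$ has quotient $h(h+1)n/(n-1)\sim n^2/4$. Hence every Fiedler vector is even. ∎

## 3. Recovery with Few Corrupted or Missing Comparisons

We treat arbitrary errors first and random errors second. In both cases $m_i$ denotes the number of altered comparisons involving item $i$.

**Theorem 3.1.** *Suppose that $m$ arbitrary comparisons are corrupted or missing.*

*(a) If $m\le n/8$, the output of SerialRank has at most $Km$ inversions. Its Fiedler vector can be scaled so that $|f_i-\varphi(t_i)|\le K(1+m_i)/n$ for all $i$.*

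*(b) For every $m$, the output of normalized SerialRank has at most $Km$ inversions.*

**Proof.** In (b) we may assume $m\le c_0n^2$ for a small constant $c_0$. Write both problems as $Lf=\lambda Gf$, with $G=n^2I$ or $G=\operatorname{diag}(d)$, and scale $\|f\|_2^2=n$. We have $|S_{ij}-S^0_{ij}|\le m_i+m_j$ and $\|w-w^0\|_1\le4m$. The min-max principle on $\operatorname{span}(\mathbf 1,f^0)$ gives $\lambda\le\lambda^0+Km/n^2$.

We first check that
$$
d_i-\lambda G_{ii}\ge cn^2\quad\text{for all } i. \tag{3}
$$
In (b), this follows from $2d_i\ge n^2-\|w\|_1\ge n^2/2-O(n+m)$. In (a), let $i>n/2$. Replacing $C_{ij}$ by $1$ for all $j>i$ does not increase $\sum_jC_{ij}w_j^0$, and leaves a row differing from $\mathbf 1^T$ in at most $m$ places. The sum is therefore at least $-2m(n-m)-O(n)$. The case $i\le n/2$ is symmetric. By (1), $d_i\ge\frac{25}{64}n^2-O(n)$, and $25/64>\lambda_*$.

Since $(d_i-\lambda G_{ii})f_i=(Sf)_i$, inequality (3) gives $\|f\|_\infty\le K$. So $\rho=(L^0-\lambda G^0)f$ satisfies $\|\rho\|_1\le Knm$. Put $e'_i=\rho_i/(d^0_i-\lambda G^0_{ii})$. Then $\|e'\|_1\le Km/n$ and $(L^0-\lambda G^0)(f-e')=S^0e'$. Let $e''$ be the component of $f-e'$ that is $G^0$-orthogonal to $\mathbf 1$ and $f^0$. Lemma 2.1 yields
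$$
cn\|e''\|_1^2\le e''^T(L^0-\lambda G^0)e''=e''^TS^0e'\le n\|e''\|_1\|e'\|_1 .
$$
Thus $f=\alpha\mathbf 1+\beta f^0+e$ with $\|e\|_1\le Km/n$. From $cn^3\le f^TGf=f^TG(\beta f^0+e)$ we get $|\beta|\ge c$, so we may rescale to $\beta=1$.

If $i<j$ and $f_j\le f_i$, then $j-i\le Kn\max(|e_i|,|e_j|)$. There are at most $Kn\|e\|_1\le Km$ such pairs. One sorting direction therefore has $O(m)$ upsets. So does the selected direction, which then has $O(m)$ inversions.

Finally, in (a), $f\perp\mathbf 1$ gives $\|f-f^0\|_1=O(1)$. The identity $(\lambda^0-\lambda)n^2f^Tf^0=\rho^Tf^0$ gives $\lambda-\lambda^0=O(1/n)$. Comparing the $i$th eigenvector equations of $f$ and $f^0$ and using (3) proves the entrywise bound. ∎

The next result shows that the order $\sqrt n$ in [Fogel et al., 2016, Prop. 4.4] cannot be improved for corrupted comparisons, but can be for missing ones.

**Theorem 3.2.** *Choose $m\le n/8$ comparisons uniformly at random. Let $q=2$ if they are all corrupted, and $q=3$ if they are all missing. The probability that SerialRank recovers the true ranking tends to one if $m/n^{1-1/q}\to0$, and to zero if $m/n^{1-1/q}\to\infty$.*

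**Proof.** Let $p=m/\binom n2$, $\mu=1+\max_im_i$, and
$$
\Gamma(t,z)=\tfrac12\int_{-1}^1\operatorname{sign}(s-z)\,(\varphi(s)-\varphi(t))\,ds .
$$
By (2), (3) and Theorem 3.1, $f_{i+1}-f_i$ has the sign of
$$
\sum_j(C_{i+1,j}-C_{ij})\big(\Gamma(t_i,t_j)+O(\mu/n)\big). \tag{4}
$$
Suppose the comparison $\{i,i+1\}$ is intact. Then (4) consists of $2\Gamma(t_i,t_i)+O(\mu/n)$, plus one term with coefficient $\pm2/(q-1)$ for each altered comparison meeting $\{i,i+1\}$.

The quantities $\Gamma(t,t)\mp\Gamma(t,z)$ are the integrals of $|\varphi(s)-\varphi(t)|$ over the interval between $t$ and $z$, and over its complement. Hence $\Gamma(t,t)\ge c$ and
$$
\Gamma(t,t)-|\Gamma(t,z)|\ge c\min(|t-z|,\,2-|t-z|)^2. \tag{5}
$$

Assume first that $n(np)^q\to0$. Call $\{i,j\}$ *short* if $\min(|i-j|,n-|i-j|)\le K_0\sqrt n$, where $K_0$ is a large constant. With probability tending to one, no pair $\{i,i+1\}$ is itself altered, meets $q$ altered comparisons, or meets $q-1$ short altered comparisons. Indeed, the expected numbers of such pairs are $O(np)$, $O(n(np)^q)$ and $O(n(\sqrt n\,p)^{q-1})$. On this event $\mu\le3$, and (5) makes (4) positive for every $i$.

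Assume now that $n(np)^q\to\infty$. For a small $c$, let $I$ consist of the even $i$ with $t_i\in[-2c,-c]$, and let $J=\{j:t_j\in[0,c]\}$. Then $\Gamma(t_i,t_j)\ge0.9\,\Gamma(t_i,t_i)$ on $I\times J$. Let $\mathcal A_i$ be the event that exactly $q$ altered comparisons meet $\{i,i+1\}$, and that all of them join $i$ to $J$. Direct counting gives, for distinct $i,i'\in I$,
$$
\Pr(\mathcal A_i)\sim\tbinom{|J|}{q}p^qe^{-2np},\qquad \Pr(\mathcal A_i\cap\mathcal A_{i'})\sim\Pr(\mathcal A_i)^2 .
$$
By Chebyshev's inequality, some $\mathcal A_i$ occurs with probability tending to one. A union bound gives $\mu\le\log n$ with probability tending to one. Then (4) is at most $(2-1.8q/(q-1))\Gamma(t_i,t_i)+o(1)<0$. As $f_n>f_1$, neither sorting direction is correct. ∎

## 4. Spectral Manipulation Analysis

In this section we show that a constant factor beyond the range of Theorem 3.1(a), the output of SerialRank can be chosen freely.

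**Limitations.** The coalition knows the true order, and its own positions in the output are not prescribed. The result is asymptotic and the constants are large.

### 4.1. Results

**Theorem 4.1.** *There is an absolute constant $K$ such that, for all large $n$ and $K\log n\le k\le n/2$, the $k$ middle items dictate SerialRank with budget*
$$
\frac{Kn\log n}{\log(k/\log n)}.
$$
*The inputs constructed have a simple Fiedler value, and the Fiedler vector has no ties outside the coalition.*

By Proposition 2.3, both the budget and the lower limit on $k$ are optimal up to constants. If $k=o(n)$ and the target has at most $0.49\binom n2$ inversions, the count of upsets selects the target itself rather than its reverse.

**Corollary 4.2.** *(a) Every set of $\lceil K\log n\rceil$ items dictates SerialRank with budget $O(n\log n)$.*

*(b) For fixed $\epsilon\in(0,1)$, the $\lceil n^\epsilon\rceil$ middle items dictate it with budget $O(n/\epsilon)$.*

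*(c) For minimizing upsets in tournaments, SerialRank has approximation ratio $\Theta(n)$ and normalized SerialRank has ratio $O(1)$.*

**Proof.** For (a), the coalition first rewrites its results so as to sit in the middle. Part (b) is immediate. Applying (b) to a target with half of its pairs inverted gives the lower bound in (c). For the upper bounds, apply Theorem 3.1 with an optimal ranking as the true one. When the optimum exceeds $n/8$, every ranking has ratio at most $4n$. ∎

### 4.2. Sketch of the proof

The coalition divides into *anchors*, *sources* and *referees*, together with three auxiliary items.

- **Step 1.** Give two anchors a low degree and equal similarity to every outside item. Their contributions to the Fiedler vector then cancel on those items.
- **Step 2.** Use the sources to attach a numerical weight to each referee. Reversing a comparison with a referee adds or subtracts its weight in the eigenvector equation of the opponent.
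- **Step 3.** Show that the difference of the anchors has the lowest energy.
- **Step 4.** Find a fractional assignment of referees that produces the target.
- **Step 5.** Round it at random, in the spirit of Raghavan and Thompson [1987], with an error smaller than the spacing of the target values.

**Notations.** We work with $N=n+2$ items, so $N$ replaces $n$ in the definition of $S$ and in (1). Fix an integer $2\le B\le n^{1/200}$, let $Q$ be the absolute constant of Lemma 4.3 below, and set
$$
\ell=\lceil\tfrac32\log_Bn\rceil,\quad T=\lceil\tfrac32\log_{3/2}n\rceil,\quad k=2+8T+2QB\ell,\quad \gamma=n^{-1/5},\quad\delta=n^{-1/10}.
$$
Then $\log n\le k\le n^{1/100}$ and $k=O(B\log n)$. We show that the $k+3$ middle items dictate with budget $O(n\ell)$. For a coalition of size $k'$, Theorem 4.1 follows by taking $B=\lfloor\min(ck'/\log n,\,n^{1/200})\rfloor$.

Call the lowest two of these $k+3$ items the anchors $a,b$. Number all other items $R=\{1,\dots,n\}$ in true order. The superscript $0$ now refers to the true comparisons on $R$. The rest of the coalition consists of an interval $F$ of $k$ items and the item $o$ just above it. Write $H=R\setminus F=H^-\cup H^+$, with $H^-$ below $F$ and $H^+$ above.

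Extend the target arbitrarily to $o$, giving a bijection $\pi:H\to\{1,\dots,|H|\}$. Define a vector $\psi$ supported on $H$ by
$$
\psi_i=\gamma n^{-3}\Big(\pi(i)-\frac{|H|+1}2\Big).
$$
We will make the Fiedler vector equal to $\psi+\text{constant}+o(\gamma n^{-3})$ uniformly on $H\setminus\{o\}$.

### 4.3. Step 1: Anchors and moves

Choose $x\in\{\pm1\}^R$ as follows.

- Put $x=-1$ on an initial interval and $x=1$ on a final interval, each of length $0.15n+O(1)$.
- Put $x=1$ on $o$ and on the first item of $F$. Put $x=-1$ on the rest of $F$ and on the item just below $F$.
- Cut the two remaining intervals into blocks of 20 items, and let $x$ alternate on each block.

Set $x_0=-x_n$, $y_i=x_{i-1}$ and $\eta=x-y$. The anchors report
$$
C_{ai}=x_i,\qquad C_{bi}=y_i\quad(i\in R),\qquad C_{ab}=1 .
$$
The first two items of $F$, called *pads*, have $\eta=2$ and $\eta=-2$. On the rest of $F$ we have $x=y=-1$. Also $\eta_o=2$, and $\eta$ has bounded sums over intervals. The reason for shifting $x$ is the identity
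$$
(C^0\eta)_i=(x_i-x_0)-(x_n-x_i)=2x_i. \tag{6}
$$

Each block still has a free sign. We choose these signs so that
$$
\sum_i\eta_iq_i=O(\gamma),\qquad\text{where } q_i=(d_i^0-0.3725n^2)\psi_i. \tag{7}
$$
To do so, write the sum as $\sum_ix_i(q_i-q_{i+1})$ with $q_{n+1}=-q_1$. Since $|q_i|\le\gamma$, the items outside the blocks contribute $O(\gamma)$ by telescoping. Each block contributes at most $40\gamma$ in absolute value, and we choose its sign to oppose the running total.

A *move* is a vector $\chi$ supported on at most four items of $H$ and orthogonal to $\mathbf 1$ and $\eta$, whose nonzero entries are $1$ on $H^-$ and $-1$ on $H^+$. To *apply* $\chi$ to $j\in F$ is to corrupt the comparisons between $j$ and the support of $\chi$. This adds $2\chi$ to column $j$ of $C$ and $-2\chi^T$ to row $j$.

**Lemma 4.3.** *There is a family $\mathcal X$ of moves, split into an absolute number $Q$ of colors, with the following properties. Each color contains at most $10^{-5}n$ moves, and these have disjoint supports. Every $z$ supported on $H$ and orthogonal to $\mathbf 1$ and $\eta$ can be written $z=\sum_{\chi\in\mathcal X}\alpha_\chi\chi$ with $\|\alpha\|_\infty\le K\|z\|_\infty$.*

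**Proof.** Split $H$ into three classes according to whether $\eta$ is $2$, $-2$ or $0$. Each class has at least $n/10$ items on each side of $F$. Take $\lfloor n/20\rfloor$ disjoint moves, each using one item from each of the classes $\pm2$ in $H^-$ and two items from class $0$ in $H^+$. The class sums of $z$ have the form $(s,s,-2s)$. Subtracting a common multiple $O(\|z\|_\infty)$ of these moves makes all three vanish.

Next place a bounded-degree expander on each class. By Theorem 6.1, the remainder of $z$ is a combination of the vectors $\mathbf e_i-\mathbf e_j$ along its edges, with coefficients $O(\|z\|_\infty)$. An edge joining the two sides is a move, up to sign. An edge within one side is the difference of two moves through an item of the same class on the other side. We spread these intermediate items evenly.

Every item now lies in $O(1)$ moves. A greedy coloring, followed by subdivision of the colors, completes the proof. ∎

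### 4.4. Step 2: Sources and referees

After the pads, $F$ contains $2T$ quadruples of consecutive *sources*: one *plain* and one *shifted* quadruple for each $l\le T$. Let $r$ equal $(2,-2,-2,2)$ on each quadruple and zero elsewhere. The *sign* of a source is the sign of its entry in $r$.

The remaining items of $F$ are *referees*. They form *groups* of $B$ items labeled by the digits $0,\dots,B-1$. There is one group for each color, each sign $\pm$, and each position $s\le\ell$.

List the items with $\eta=2$ as $i_1>i_2>\cdots$ in $H^-$ and $j_1<j_2<\cdots$ in $H^+$. Put $D(s)=2\sum_{s'\le s}(j_{s'}-i_{s'})$ and $s_1=\lfloor10^{-5}n\rfloor$. For $k\le s\le s_1$ we have $D(s)=\Theta(s^2)$, with increments $O(s)$. Let $s_l$ be the largest $s$ with $D(s)\le(2/3)^{l-1}D(s_1)$. Then $s_T=\Theta(n^{1/4})$ and $\sum_ls_l=O(n)$.

We make four kinds of changes inside $R$. The first three are as follows.

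- **(C1)** Corrupt the comparison of each source $j$ with the pad on which $\eta=-r_j$.
- **(C2)** Apply the moves $\mathbf e_{i_s}-\mathbf e_{j_s}$, $s\le s_l$, to all four members of the $l$th shifted quadruple.
- **(C3)** Let each $\chi\in\mathcal X$ pick one referee in each of the $2\ell$ groups of its color, and apply $\chi$ to the referees picked.

The vector $w$ does not depend on the picks. Indeed, moves sum to zero, and the number of reversals of each item of $H$ is fixed. The fourth change takes place inside $F$, so $w$ is already determined on $H$, where $w_i=w_i^0+O(k)$. Using any $j\in F$, define
$$
\kappa=\tfrac12\sum_{i\in H}(C^0_{ji}-x_i)w_i+N-S_{ab},\qquad \Delta_l=\sum_{s\le s_l}(w_{i_s}-w_{j_s}).
$$
Summation gives $\kappa=(0.3775+o(1))n^2$ and $\Delta_l=D(s_l)+O(ks_l)$. Thus $\Delta_l=(1+o(1))(2/3)^{l-1}D(s_1)$ uniformly in $l$, and $\Delta_l<\kappa/100$. Set
$$
\omega_0=\frac{n^2}{\kappa},\qquad\omega_l=\frac{n^2}{\kappa-\Delta_l},\qquad\beta_l=\omega_l-\omega_0 .
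$$
Then $\beta_1=\Theta(1)$, $\beta_l\le2\beta_{l+1}$ and $\beta_T=O(n^{-3/2})$. Greedy subtraction therefore approximates every number in $[0,\beta_1]$ by a subset sum of the $\beta_l$, with error at most $\beta_T$. For each digit $t$ and position $s$, fix a set $I(t,s)$ with
$$
2\sum_{l\in I(t,s)}\beta_l=\beta_1tB^{-s}+O(n^{-3/2}).
$$

- **(C4)** Consider a referee with sign $\pm$, position $s$ and digit $t$. For each $l\in I(t,s)$, corrupt its comparisons with one source of sign $\pm$ in the $l$th shifted quadruple and one source of sign $\mp$ in the $l$th plain quadruple.

We call the resulting matrix $C$ a *design*. Designs differ only in the picks in (C3). Each has $O(n\ell)$ corrupted comparisons, all involving the coalition. Each item has at most $10^{-4}n$ corrupted comparisons inside $R$. A *mixed design* is a convex combination of designs, with $S$, $d$ and $L$ computed from the combined comparison matrix.

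Let $u=\mathbf e_a-\mathbf e_b$, $\sigma=\sum_{i\in R}S_{ai}$ and $\Lambda=\sigma+2S_{ab}$. Let $\zeta(t)=\frac12-\min(t,1-t,0.15)$.

**Lemma 4.4.** *The number $\Lambda$ is the same for all mixed designs, and $Lu=\Lambda u-r$. Both $\sigma$ and $\Lambda$ equal $0.3725n^2+O(kn)$, and $S_{ab}\le0.335n+O(k)$. For $i\in H$,*
$$
S_{ai}=S_{bi}=n\zeta(i/n)+O(k),\qquad d_i=d_i^0+O(kn).
$$
*Moreover $w_j=O(k)$ for $j\notin H$.*

**Proof.** Write the block of $C$ on $R$ as $C^0+E$. The vector $C^Tu$ equals $\eta$ on $R$, $2$ at $a$, and $0$ at $b$. By (6), for $i\in R$,
$$
2(S_{ai}-S_{bi})=(C^0\eta)_i+(E\eta)_i-2x_i=(E\eta)_i .
$$
Moves are orthogonal to $\eta$, and $\eta$ vanishes on sources and referees. So only (C1) contributes, and $E\eta=2r$. Since $r\perp\mathbf 1$, this gives $Lu=\Lambda u-r$. By (1), $\Lambda=d_a-N+S_{ab}$ does not depend on the picks.

The partial sums of $x$ are $-n\min(i/n,1-i/n,0.15)+O(k)$, which gives the formula for $S_{ai}$. The estimates of $\sigma$ and $\Lambda$ follow from $\int_0^1\zeta=0.3725$. The vectors $x$ and $y$ agree on the end intervals, at most once per block, and in $O(k)$ other places. This bounds $S_{ab}$.

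Finally, moves sum to zero, so $w=w^0+O(k)$ on all of $R$. Also $w^0=O(k)$ on $F$, and $w_a,w_b=O(k)$. The estimate of $d_i$ follows from (1). ∎

Let $\Pi$ be the orthogonal projection onto $u^\perp$, which averages the two anchor coordinates. Set
$$
V=\{v:\ v\perp\mathbf 1,\ v_a=v_b\},\qquad M=\Pi(L-\Lambda I).
$$
Then $M$ is a symmetric operator on $V$. Define $g\in V$ to be $\omega_0r/2$ on plain quadruples, $\omega_lr/2$ on the $l$th shifted quadruple, and zero elsewhere. Let $h=C^Tg$.

**Lemma 4.5.** *The vector $h$ does not depend on the design. A referee $j$ with sign $\pm$, position $s$ and digit $t$ has $h_j=\pm\beta_1tB^{-s}+O(n^{-3/2})$. If $\Phi_\chi$ is the sum of $h_j$ over the referees picked by $\chi$, then*
$$
Mg=\tfrac{n^2}2r-\sum_{\chi\in\mathcal X}\Phi_\chi\chi+\rho, \tag{8}
$$
*where $\rho\in V$ is supported on $F$, does not depend on the design, and satisfies $\|\rho\|_\infty=O(k^2)$.*

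**Proof.** The four members of a quadruple have identical results outside $F$, so $h$ is supported on $F$. Its entries there are as follows.

- On a quadruple of weight $\omega$, it equals $(0,-2\omega,0,2\omega)$.
- On the pads, it takes opposite values of size $O(T)$.
- On a referee, it equals $\pm2\sum_{l\in I(t,s)}\beta_l$.

Thus $\|h\|_1=O(k)$, and $h$ sums to zero over each quadruple, over the pads, and over the referees.

We have $Sg=\frac12Ch$. On $H$, the true comparisons and (C2) contribute nothing to $Ch$, while (C3) contributes $2\sum_\chi\Phi_\chi\chi$. The anchor coordinates of $Ch$ sum to $(x+y)^Th=0$. On $F$, the vector $Ch$ is independent of the picks and is $O(k)$.

For a source $j$, equation (1) shows that $d_j$ is independent of the picks. It also gives $d_j-\Lambda=\kappa+O(k^2)$ in a plain quadruple, and $d_j-\Lambda=\kappa-\Delta_l+O(k^2)$ in a shifted one. Hence $(d_j-\Lambda)g_j=\frac{n^2}2r_j+O(k^2)$. This proves (8), and $\rho\in V$ because all its other terms lie in $V$. ∎

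### 4.5. Step 3: Isolating the lowest eigenvalue

**Lemma 4.6.** *For every mixed design, $d_j-\Lambda\ge0.1n^2$ on $R$, and*
$$
v^TMv\ge cn\|v\|_1^2\qquad\text{for all } v\in V. \tag{9}
$$

**Proof.** On $R$ we have $|S_{ij}-S^0_{ij}|\le2\cdot10^{-4}n+2$. This proves the first claim. It also shows that the Laplacian $L_R$ of this block satisfies $\|L_R-L^0\|_2\le5\cdot10^{-4}n^2$.

Write $v_a=v_b=\theta$ and $v_R=p-\frac{2\theta}n\mathbf 1$ with $p\perp\mathbf 1$. Put $\theta'=(1+2/n)\theta$. Then $\|v\|_2^2=2\theta\theta'+\|p\|_2^2$, and
$$
v^TLv=p^TL_Rp+\sum_{j\in R}(S_{aj}+S_{bj})(\theta'-p_j)^2 .
$$
Expanding the squares and dropping the terms in $p_j^2$ gives
$$
v^TMv\ge p^T(L_R-\Lambda I)p+4\theta\theta'\Big(\frac\sigma n-S_{ab}\Big)-2\theta'\sum_{j\in R}(S_{aj}+S_{bj})p_j .
$$
Split $p=p'+p''$, with $p'$ parallel and $p''$ orthogonal to $f^0$. Set $X=\sqrt n\,|\theta|$, $Y'=n\|p'\|_2$ and $Y''=n\|p''\|_2$. By Lemmas 2.1 and 4.4, the first two terms sum to at least $0.01Y'^2+0.07Y''^2+0.14X^2$.

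The vector $(S_{aj}+S_{bj})_{j\in R}$ is within $o(n^{3/2})$ of $(2n\zeta(j/n))_j$ in $\ell_2$ norm. The function $\zeta$ is symmetric about $1/2$, whereas $\varphi$ is odd. The variance of $\zeta$ on $[0,1]$ is $\frac23(0.15)^3-(0.15)^4<0.042^2$. So the last term is at most $0.17XY''+o(1)XY'$ in absolute value.

Since $0.17^2<4\cdot0.07\cdot0.14$, we obtain $v^TMv\ge c(n\theta^2+n^2\|p\|_2^2)$. Now use $\|v\|_1\le4|\theta|+\sqrt n\|p\|_2$. ∎

We also need an approximate inverse of $M$. For $j\in R$, let $P\mathbf e_j=(\mathbf e_j-\mathbf 1/N)/(d_j-\Lambda)\in V$. Then
$$
MP\mathbf e_j=\mathbf e_j+\frac{\Lambda\mathbf 1/N-\Pi S\mathbf e_j}{d_j-\Lambda}. \tag{10}
$$
By linearity, every $p$ supported on $R$ satisfies
$$
\|Pp\|_1\le K\|p\|_1/n^2,\qquad\|MPp-p\|_\infty\le K\|p\|_1/n. \tag{11}
$$

### 4.6. Step 4: A fractional solution

The next lemma computes the signal $z$ that the referees must supply.

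**Lemma 4.7.** *For every mixed design there is $v\in V$, depending continuously on it, such that:*

*(i) $v-\psi$ is constant on $H\setminus\{o\}$;*

*(ii) $z=Mv+\rho$ is supported on $H$, is orthogonal to $\mathbf 1$ and $\eta$, and satisfies $\|z\|_\infty\le Kk\gamma$;*

*(iii) $\|v\|_1\le K\gamma/n$ and $\max_{j\in R}|v_j|\le Kk^2/n^2$.*

**Proof.** Let $W$ consist of the vectors of $V$ that are constant on $H$. By (9), for every $p\in V$ there is a unique $\mathcal Gp\in W$ with $M\mathcal Gp+p\perp W$. Moreover, if $|p^Tq|\le\tau\|q\|_1$ for all $q\in W$, then $\|\mathcal Gp\|_1\le K\tau/n$. Define two vectors of $W$ by
$$
v'=-P\rho+\mathcal G(M\psi+\rho-MP\rho),\qquad v''=\mathcal G(MP\mathbf e_o).
$$
We have $\|M\psi\|_\infty\le K\gamma$ and $\|\rho\|_1\le Kk^3$. Also $|q_o|\le\|q\|_1/|H|$ for $q\in W$. Together with (11), these give $\|v'\|_1\le K\gamma/n$ and $\|v''\|_1\le K/n^2$.

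For any real $\nu$, the vector
$$
v=\psi+v'+\nu(P\mathbf e_o+v'')
$$
satisfies (i). The corresponding $z$ is orthogonal to $W$, $\mathbf 1$ and $u$, hence to all vectors constant on $H$. So $z$ is supported on $H$ and sums to zero. It remains to choose $\nu$ so that $z\perp\eta$.

Let $\eta_H$ be the restriction of $\eta$ to $H$. The entries of $C^T\eta_H$ are $O(1)$ on $H$, because $\eta_H$ has bounded interval sums. They are $O(n)$ on the other $k+2$ items. Hence $\|S\eta_H\|_\infty=O(kn)$ and $\eta_H^Td=O(kn^2)$. It follows that
$$
|\eta_H^TMq|\le Kkn\|q\|_1\qquad(q\in W).
$$
By (7) and Lemma 4.4, we also have $\eta_H^TM\psi=O(k\gamma)$. By (10), $\eta_H^TMP\mathbf e_o=2+O(k/n)$. Therefore
$$
\eta_H^Tz=O(k\gamma)+\nu\,\big(2+O(k/n)\big).
$$
This vanishes for a unique $\nu=O(k\gamma)$, which depends continuously on the mixed design.

The bound on $\|v\|_1$ follows. So does the bound on $z$, since $|(Mq)_i|\le Kn\|q\|_1$ for $q\in W$ and $i\in H$. The entrywise bound on $v$ follows from $(d_j-\Lambda)v_j=z_j-\rho_j+(Sv)_j$. ∎

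Given $\alpha\in[-\delta,\delta]^{\mathcal X}$, we draw a random design by dithering. Independently for each $\chi$, let $\xi^-_\chi$ be uniform on $[0,1)\cap[-\alpha_\chi,1-\alpha_\chi)$, and put $\xi^+_\chi=\xi_\chi^-+\alpha_\chi$. In the group with sign $\pm$ and position $s$, the move $\chi$ picks the $s$th base-$B$ digit of $\xi^\pm_\chi$. By Lemma 4.5, every outcome satisfies
$$
\Phi_\chi=\beta_1\alpha_\chi+O(kn^{-3/2}). \tag{12}
$$
Each $\xi_\chi^\pm$ is uniform on a subinterval of $[0,1)$ of length at least $1-\delta$. Hence $\chi$ picks each referee of its color with probability within $\delta$ of $1/B$.

The mean $\bar C(\alpha)$ of the random design is a mixed design, and is continuous in $\alpha$. Let $z(\alpha)$ be its signal from Lemma 4.7, and consider the correspondence
$$
\alpha\longmapsto\Big\{\alpha'\in[-\delta,\delta]^{\mathcal X}:\ \beta_1\sum_\chi\alpha'_\chi\chi=z(\alpha)\Big\}.
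$$
Its values are convex and its graph is closed. Its values are nonempty by Lemma 4.3, since $k\gamma=o(\delta)$. Theorem 6.2 provides a fixed point $\alpha$.

We fix this $\alpha$, use bars for quantities computed from $\bar C(\alpha)$, and let $v$ be the corresponding vector from Lemma 4.7. Then
$$
\bar Mv+\rho=\beta_1\sum_\chi\alpha_\chi\chi. \tag{13}
$$

### 4.7. Step 5: Rounding

Set $\tau=k\delta\gamma/n+k^5n^{-3/2}$. Our choice of parameters gives $\tau=o(\gamma/n)$.

**Lemma 4.8.** *Some design satisfies $M(g+v)=\frac{n^2}2r+\rho'$, where*
$$
\max_{j\notin F}|\rho'_j|\le K\tau,\qquad\sum_{j\in F}|\rho'_j|\le Kn\tau. \tag{14}
$$

**Proof.** By (8), (12) and (13), it suffices to prove these bounds for $(L-\bar L)v$. Let $Z=C-\bar C$ and $\bar h=\bar C^Tv$. The matrix $Z$ is antisymmetric, satisfies $Z\mathbf 1=0$, and is supported on comparisons between $H$ and the referees. Writing $\circ$ for the entrywise product,
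$$
2(L-\bar L)v=v\circ(Zw)-Z\bar h+\bar CZv+Z^2v. \tag{15}
$$

For fixed vectors $p$ and $q$, the quantity $p^TZq$ is a sum of $O(n)$ independent centered terms, one for each move. Each term is bounded by $Kk\|p_R\|_\infty\|q_R\|_\infty$. Since $k\ge\log n$, Theorem 6.3 gives
$$
|p^TZq|\le k^2\sqrt n\,\|p_R\|_\infty\|q_R\|_\infty
$$
with probability at least $1-n^{-2}$. We have $\|\bar h\|_\infty\le\|v\|_1\le K\gamma/n$. A union bound over $O(n)$ pairs $(p,q)$ thus yields a design with
$$
\|Zw\|_\infty\le Kk^2n^{3/2},\qquad\|Z\bar h\|_\infty\le Kk^2n^{-1/2},\qquad\|Zv\|_\infty+\|\bar CZv\|_\infty\le Kk^4n^{-3/2}.
$$
Every coordinate of (15) is then $O(k^4n^{-1/2})$, which proves the bound on $F$. At the anchors, only $\bar CZv$ is nonzero, and it is $O(\tau)$.

Now let $i\in H$. Row $i$ of $Z$ has $\ell_1$ norm at most $2k$ and is supported on the referees, where $w=O(k)$. So the first, third and fourth terms of (15) are $O(k^5n^{-3/2})$.

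For the second term, note that row $i$ of $Z$ sums to zero over each group. Two columns of $\bar C$ in the same group differ by at most $4\delta$ on $H$, and agree at the anchors. By Lemma 4.7(iii), the oscillation of $\bar h$ over a group is therefore at most $K(\delta\gamma/n+k^3/n^2)$. Hence $|(Z\bar h)_i|\le K\tau$. ∎

**Proof of Theorem 4.1.** Take the design from Lemma 4.8. The vector $u$ has Rayleigh quotient $\Lambda$. By (9), $L-\Lambda I$ is positive definite on $V$, which has codimension one in $\mathbf 1^\perp$. So the Fiedler value $\lambda$ is simple, $\mu=\Lambda-\lambda\ge0$, and the Fiedler vector can be scaled to $f=\frac{n^2}2u+f'$ with $f'\in V$.

Since $Lu=\Lambda u-r$, the eigenvector equation becomes
$$
(M+\mu I)f'=\tfrac{n^2}2r,\qquad n^2\mu=r^Tf'.
$$
By (9), $cn\|f'\|_1^2\le n^2\|f'\|_1$. Hence $\|f'\|_1\le Kn$ and $\mu\le K/n$.

The error $e=g+v-f'$ satisfies $(M+\mu I)e=\rho''$, where $\rho''=\rho'+\mu(g+v)$ still obeys (14). Let $\rho''_F$ be its restriction to $F$. By (11),
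$$
\|P\rho''_F\|_1\le K\tau/n,\qquad\|(M+\mu I)(e-P\rho''_F)\|_\infty\le K\tau .
$$
Applying (9) to $e-P\rho''_F$ gives $\|e\|_1\le K\tau/n$. For $i\in H$ we conclude that
$$
|e_i|=\frac{|\rho''_i+(Se)_i|}{d_i-\lambda}\le\frac{K\tau}{n^2}=o(\gamma n^{-3}).
$$
On $H\setminus\{o\}$ we have $f=v-e$, and $v-\psi$ is constant. Distinct entries of $\psi$ on $H$ differ by at least $\gamma n^{-3}$. So $f$ orders these items strictly according to $\pi$. ∎

## 5. Conclusion

SerialRank loses exact recovery at order $\sqrt n$ random corruptions, or order $n^{2/3}$ random omissions. It keeps the number of inversions proportional to the number of arbitrary errors up to $n/8$. With a constant factor more errors, a small coalition can choose the order of everyone else, at the lowest cost that counting permits. Normalized SerialRank has no such transition, which makes it the safer choice when participants influence their own results.

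Two questions remain. The first is the exact constant at which the ranking breaks down, which Theorem 3.1 and Proposition 2.4 place between $n/8$ and $n/2$ errors. The second is the size of the smallest dictating coalition when the comparisons among the other items are themselves noisy, since the cancellation (6) uses their consistency.

## 6. Appendix

### 6.1. Standard theorems

**Theorem 6.1 (Flows in expanders).** *On every finite vertex set there is a graph of maximum degree at most $K$ with the following property. Every $z\perp\mathbf 1$ is a combination of the vectors $\mathbf e_i-\mathbf e_j$ along its edges, with coefficients at most $K\|z\|_\infty$ in absolute value.*

Indeed, there are bounded-degree graphs of every size in which each vertex set $U$ has at least $c\min(|U|,|U^c|)$ boundary edges [Hoory et al., 2006]. Also $|\sum_{i\in U}z_i|\le\|z\|_\infty\min(|U|,|U^c|)$. A flow with prescribed demands exists whenever the demand across every cut is at most its capacity [Gale, 1957].

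**Theorem 6.2 [Kakutani, 1941].** *A correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.*

**Theorem 6.3 [Hoeffding, 1963].** *A sum of $s$ independent centered variables, each bounded by $b$ in absolute value, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2sb^2))$.*

### 6.2. Proof of Lemma 2.1

For $v\perp\mathbf 1$, we have
$$
v^TS^0v=2\sum_{j<n}(v_1+\dots+v_j)^2 .
$$
In terms of these partial sums, $\|v\|_2^2$ is the Dirichlet form of a path. So the eigenvalues of the displayed form on $\mathbf 1^\perp$ are $1/(2\sin^2(\pi j/2n))$ for $1\le j<n$. On a subspace of codimension two in $\mathbb R^n$, it follows that $v^TS^0v\le(1+o(1))n^2\|v\|_2^2/(2\pi^2)$. Since $d^0_i\ge n^2/2$, both bounds on the third eigenvalue follow.

The identity $L^0t=\frac23\operatorname{diag}(d^0)t$ for $t=(t_i)$ is [Fogel et al., 2016, Prop. 5.4]. This settles the normalized case.

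For the unnormalized case, we use the limiting differential equation found in the appendix of the same paper. Consider the odd function
$$
\Psi(t)=(A^2-t^2)\varphi(t)+\int_{-1}^1|t-s|\,\varphi(s)\,ds .
$$
It satisfies $\Psi''=(A^2-t^2)\varphi''-4t\varphi'=0$. Since $\operatorname{artanh}(1/A)=A$,
$$
2\varphi(1)=\frac1{A^2(A^2-1)}+\frac{\operatorname{artanh}(1/A)}{A^3}=\frac1{A^2-1}.
$$
So $\Psi'(1)=(A^2-1)\varphi'(1)-2\varphi(1)=0$, and $\Psi$ vanishes identically.

Riemann summation now shows that $p=(\varphi(t_i))_i$ satisfies $\|(L^0-\lambda_*n^2I)p\|_\infty=O(n)$. Hence some eigenvalue lies within $O(n)$ of $\lambda_*n^2$, and it must be the second. By the spectral gap, the projection $f^0$ of $p$ onto its eigenspace satisfies $\|f^0-p\|_2=O(n^{-1/2})$. Since $d_i^0-\lambda_*n^2\ge0.1n^2$, the eigenvector equation improves this to $\|f^0-p\|_\infty=O(1/n)$.

Finally, for $C=C^0$ the right-hand side of (2) equals
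$$
n\int_{-1}^1|\varphi(s)-\varphi(t_i)|\,ds+O(1)\ge cn .
$$
This gives $f^0_{i+1}-f^0_i\ge c/n$. ∎
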